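\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\mbr}{\mathbf{r}}
\newcommand{\mbc}{\mathbf{c}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\bmat}{\left(\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right)}
\newcommand{\qqand}{\qquad\text{and}\qquad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Alternate minimization and totally real numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{11C20, 11R80, 15B48, 15B51, 14P10.}
\keywords{Alternate minimization, Sinkhorn limits, totally real fields, compound matrices.}

\begin{document}

\begin{abstract}
The Sinkhorn limit of a positive rational matrix $A$, with prescribed rational row and column sums, has algebraic coordinates. It is proved that these coordinates are totally real for every choice of the sums if and only if each compound matrix of $A$ can be made nonnegative by changing the signs of rows and columns. For a positive real matrix, the same condition holds if and only if every complex diagonal scaling with positive row and column sums is real. No assumption is made on the size or the rank, and minors are allowed to vanish.
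\end{abstract}

\maketitle

\section{Sinkhorn limits and their conjugates}

Let $A=(a_{i,j})$ be an $m\times n$ matrix, and let $A^t$ be its transpose. We call $A$ \emph{positive} if $a_{i,j}>0$ for all $i$ and $j$. By \emph{margins} we mean a pair of vectors $\mbr\in\R^m$ and $\mbc\in\R^n$ with positive coordinates such that
\[
r_1+\cdots+r_m=c_1+\cdots+c_n.
\]
Let $\mcm$ be the set of all margins. A \emph{scaling} of $A$ with margins $(\mbr,\mbc)\in\mcm$ is a matrix
\[
S=\diag(x)\,A\,\diag(y),\qquad x\in\C^m,\quad y\in\C^n,
\]
whose row sums are $r_1,\ldots,r_m$ and whose column sums are $c_1,\ldots,c_n$. Equivalently,
\begin{equation}\label{eq:scaling}
x_i(Ay)_i=r_i \qqand y_j(A^tx)_j=c_j
\end{equation}
for all $i$ and $j$. Thus, the coordinates of a scaling may be negative or nonreal, but its row and column sums are always positive.

The following theorem is due to Sinkhorn~\cite{sink64,sink67}.

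\begin{theorem}\label{thm:sinkhorn}
For every positive matrix $A$ and all margins $(\mbr,\mbc)$, exactly one scaling of $A$ with these margins is positive. It is the limit of the sequence obtained from $A$ by alternately normalizing the row sums to $\mbr$ and the column sums to $\mbc$.
\end{theorem}

This matrix is the \emph{Sinkhorn limit} $S(A;\mbr,\mbc)$. If $A$ is square and all $r_i$ and $c_j$ equal $1$, then the limit is doubly stochastic and is denoted $S(A)$.

If $A$, $\mbr$, and $\mbc$ are rational, then the coordinates of the limit are algebraic numbers. An algebraic number is \emph{totally real} if all of its conjugates are real, and a matrix is \emph{totally real} if all of its coordinates are totally real.

For example, Nathanson~\cite{nath20} proved that the upper left coordinate of the doubly stochastic limit of $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ is
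\begin{equation}\label{eq:2x2}
\frac{1}{1+\sqrt{bc/ad}}.
\end{equation}
He also expressed the limit of the $n\times n$ matrix with one coordinate $K$ and all other coordinates $1$ in terms of $\sqrt{4(n-1)K+(n-2)^2}$. For rational matrices, these limits are totally real. On the other hand, with $\theta=\sqrt[3]{2}$, we have (see~\cite{nath19})
\[
A_1=\bmat 2&2&1\\2&1&1\\1&1&1\emat
\qqand
S(A_1)=(\theta-1)\bmat \theta&\theta^2&1\\ \theta^2&1&\theta\\ 1&\theta&\theta^2\emat,
\]
and this limit is not totally real. We shall see that the difference lies in the signs of the minors.

Let $A_{I,J}$ be the submatrix of $A$ with rows in $I$ and columns in $J$. The $k$th \emph{compound} $C_k(A)$ is the matrix with coordinates $\det A_{I,J}$, where $|I|=|J|=k$. We call a real matrix $A$ \emph{coherent} if there are signs $\alpha(I),\beta(J)\in\{1,-1\}$ such that
\[
\alpha(I)\,\beta(J)\det A_{I,J}\geq 0\qquad\text{whenever } |I|=|J|.
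\]
This means that every compound of $A$ can be made nonnegative by changing the signs of some of its rows and columns.

For example, a matrix with no negative minor is coherent. A positive matrix of rank $2$ is coherent, because its second compound has rank $1$. This accounts for both families of totally real limits above. In the matrix
\[
C_2(A_1)=\bmat -2&0&1\\0&1&1\\1&1&0\emat,
\]
the product of the six nonzero coordinates is negative, and is unaffected by changing the sign of a row or column. Therefore, $A_1$ is not coherent. Finally, the matrix
\[
A_2=\bmat 1&6&1&1\\1&9&2&3\\1&17&4&9\emat
\]
is coherent, because $C_1(A_2)$ and $C_2(A_2)$ are positive and $C_3(A_2)$ has only one row. Its kernel is spanned by $(4,-1,1,1)^t$, and so no reordering of the columns gives its $3\times3$ minors a common sign.

The main result is the following.

\begin{theorem}\label{thm:arith}
Let $A$ be a positive $m\times n$ matrix with rational coordinates. The following are equivalent:
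\begin{enumerate}
\item[(1)] $A$ is coherent.
\item[(2)] $S(A;\mbr,\mbc)$ is totally real for all rational margins $(\mbr,\mbc)$.
\item[(3)] The doubly stochastic limit $S(B)$ is totally real for every square matrix $B$ obtained from $A$ by repeating rows and columns.
\end{enumerate}
If $A$ is not coherent, then there exists $\delta>0$ such that, for all large $T$, the limit $S(A;\mbr,\mbc)$ fails to be totally real for a proportion at least $\delta$ of the integral margins with coordinates at most $T$.
\end{theorem}

It is essential that the margins vary. A positive rational doubly stochastic matrix is its own limit, whether or not it is coherent.

Theorem~\ref{thm:arith} is deduced from a theorem about real matrices. Condition (c) below extends the uniqueness in Theorem~\ref{thm:sinkhorn} from the positive sign pattern to all sign patterns.

\begin{theorem}\label{thm:real}
Let $A$ be a positive $m\times n$ matrix. The following are equivalent:
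\begin{enumerate}
\item[(a)] $A$ is coherent.
\item[(b)] For all diagonal matrices $X$ and $Y$ with positive diagonals, the nonzero singular values of $XAY$ are simple.
\item[(c)] Two real scalings of $A$ with the same margins and the same pattern of signs are equal.
\item[(d)] For all margins, every scaling of $A$ is real.
\end{enumerate}
If $A$ is not coherent, then $A$ has a nonreal scaling for all margins in some nonempty open subset of $\mcm$.
\end{theorem}

Theorem~\ref{thm:real} is proved in Sections~\ref{sec:singular}--\ref{sec:nonreal}, and Theorem~\ref{thm:arith} in Section~\ref{sec:arith}. In Section~\ref{sec:generic} we show that, if no minor vanishes, then the square root in~\eqref{eq:2x2}, applied to $2\times2$ Schur complements, is the only obstruction to reality. We also show that recognizing coherence is coNP-hard.

The arithmetic of Sinkhorn limits was studied by Nathanson~\cite{nath19,nath20} and by Ekhad and Zeilberger~\cite{ekha-zeil}. The question of finite termination is settled in Reffel~\cite{reff} and in Cohen and Nathanson~\cite{cohe-nath}. Rowland and Wu~\cite{rowl-wu} conjectured an explicit equation of degree $\binom{m+n-2}{m-1}$ for a coordinate of the limit with uniform margins, and a proof is given by Colbrook and Stepaniants~\cite{colb-step}. The present paper is about the location of the other roots of such equations.

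Scalings correspond to critical points of $\prod_i(Ay)_i^{r_i}\prod_jy_j^{-c_j}$. Varchenko~\cite{varc} proved that the critical points of a product of powers of real affine functions are real when the exponents are positive, but here the exponents have both signs. The use of Perron's theorem on compound matrices is due to Gantmacher and Krein~\cite{gant-krei}, and was extended to compounds with other sign patterns by Kushel~\cite{kush}. When no minor vanishes, the implication (a)$\Rightarrow$(b) is an instance of their method. Most of the work below is needed for the converse and for vanishing minors. It uses the principle of Longuet-Higgins~\cite{long} that an eigenvector can change sign around a loop only if the loop encloses a multiple eigenvalue. The bound in Lemma~\ref{lem:dimension} is a real case of a theorem of Denham, Schulze, and Walther~\cite{dsw}, and Lemma~\ref{lem:isolated} reflects the known relation between critical sets and resonance~\cite{cdfv}. We prove both lemmas directly.

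\section{Scalings and singular values}\label{sec:singular}

In Sections~\ref{sec:singular}--\ref{sec:nonreal}, the matrix $A$ is positive and $N=m+n$.

A solution $(x,y)$ of~\eqref{eq:scaling} for some $(\mbr,\mbc)\in\mcm$ is a \emph{scaling pair}. Its coordinates are nonzero. Two scaling pairs give the same matrix exactly when they have the form $(x,y)$ and $(tx,t^{-1}y)$. Every scaling therefore comes from a unique \emph{normalized} pair, that is, a pair with $y_n=1$. The scaling is real if and only if its normalized pair is real.

Identify $\{(x,y)\in\C^N:y_n=1\}$ with $\C^{N-1}$, and let $H$ be the hyperplane $\sum r_i=\sum c_j$ in $\C^N$. The left sides of~\eqref{eq:scaling} define a polynomial map
\[
\mu_A:\C^{N-1}\rightarrow H
\]
between spaces of the same dimension. Let $\Delta_A$ be its Jacobian determinant.

For positive vectors $p\in\R^m$ and $q\in\R^n$, let $P=\diag(p)$ and $Q=\diag(q)$, and define the vector space
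\[
E(p,q)=\{(u,v)\in\R^m\times\R^n: u=PAv \text{ and } v=QA^tu\}.
\]
The substitution $u=P^{1/2}u'$, $v=Q^{1/2}v'$ shows that $\dim E(p,q)$ is the multiplicity of $1$ as a singular value of $P^{1/2}AQ^{1/2}$. Let
\[
Z(A)=\{(p,q):\dim E(p,q)\geq2\}.
\]
The set of $(p,q)$ for which $P^{1/2}AQ^{1/2}$ has a multiple nonzero singular value is
\begin{equation}\label{eq:W}
W(A)=\{(tp,q):t>0\text{ and }(p,q)\in Z(A)\}.
\end{equation}
In particular, condition (b) of Theorem~\ref{thm:real} says that $Z(A)$ is empty.

\begin{lemma}\label{lem:basic}
Let $(x,y)$ be a scaling pair with margins $(\mbr,\mbc)$, and let
\begin{equation}\label{eq:pq}
p_i=|x_i|^2/r_i\qqand q_j=|y_j|^2/c_j.
\end{equation}
Then $(\overline x,y)\in E(p,q)\otimes\C$.

Conversely, let $p$ and $q$ be positive vectors. If $(u,v)\in E(p,q)\otimes\C$ has no zero coordinate, then $(x,y)=(\overline u,v)$ is a scaling pair whose margins satisfy~\eqref{eq:pq}. The resulting scaling is real if and only if $(u,v)$ is a complex multiple of a real vector.
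\end{lemma}

\begin{proof}
Equations~\eqref{eq:scaling} give
\[
p_i(Ay)_i=\frac{|x_i|^2}{x_i}=\overline{x_i}
\qqand
q_j(A^t\overline x)_j=\frac{|y_j|^2}{\overline{y_j}}=y_j.
\]
Conversely, we have $\overline{u_i}(Av)_i=|u_i|^2/p_i$ and $v_j(A^t\overline u)_j=|v_j|^2/q_j$. The numbers $\overline{u_i}a_{i,j}v_j$ are all real if and only if all of the $u_i$ and $v_j$ lie on one real line through the origin of $\C$.
\end{proof}

\begin{lemma}\label{lem:easy}
In Theorem~\ref{thm:real}, condition \emph{(b)} implies \emph{(c)}, and \emph{(c)} implies \emph{(d)}.
\end{lemma}

\begin{proof}
Assume (b). Consider two real scalings with the same margins and signs, and let $(x,y)$ and $(x',y')$ be their normalized pairs. The numbers $p_i=x_ix_i'/r_i$ and $q_j=y_jy_j'/c_j$ are positive. By~\eqref{eq:scaling}, both $(x',y)$ and $(x,y')$ belong to $E(p,q)$. These vectors are proportional by (b), and are equal because $y_n=y_n'=1$. This proves (c).

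Suppose that $A$ has a nonreal scaling. By Lemma~\ref{lem:basic}, some space $E(p,q)$ has dimension at least $2$ and lies in no coordinate hyperplane. Choose $(u,v)\in E(p,q)$ with no zero coordinate, and a nearby vector $(u',v')\in E(p,q)$ that is not proportional to it. The pairs $(u',v)$ and $(u,v')$ both satisfy~\eqref{eq:scaling} with
\[
r_i=u_iu_i'/p_i>0\qqand c_j=v_jv_j'/q_j>0.
\]
They give different scalings with the same signs, and so (c) fails.
\end{proof}

\begin{lemma}\label{lem:jacobian}
Let $(x,y)$ be a real normalized scaling pair, and define $(p,q)$ by~\eqref{eq:pq}. Then $\Delta_A(x,y)=0$ if and only if $(p,q)\in Z(A)$. If $x$ and $y$ are positive, then $\Delta_A(x,y)\neq0$. In particular, $\Delta_A$ is not the zero polynomial.
\end{lemma}

\begin{proof}
Differentiating~\eqref{eq:scaling}, we see that a vector $(\dot x,\dot y)$ with $\dot y_n=0$ is in the kernel of the derivative of $\mu_A$ if and only if
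\[
\dot x=-PA\dot y\qqand \dot y=-QA^t\dot x,
\]
that is, $(-\dot x,\dot y)\in E(p,q)$. Because $(x,y)\in E(p,q)$ and $y_n=1$, the kernel has dimension $\dim E(p,q)-1$.

If $y$ is positive, then it is a positive eigenvector of the positive matrix $QA^tPA$ with eigenvalue $1$. By Perron's theorem, this eigenvalue is simple, and so $\dim E(p,q)=1$.
\end{proof}

We use the standard dimension theory of semialgebraic sets~\cite{bcr}, with the convention $\dim\emptyset=-\infty$.

A \emph{line} of $A$ is a row or a column. The $N$ lines index the coordinates of the vectors in $E(p,q)$. Let $Z^*(A)$ be the set of $(p,q)\in Z(A)$ such that $E(p,q)$ contains a vector with no zero coordinate. Let $R(A)\subseteq\R^N$ be the set of all real scaling pairs, normalized or not, whose normalization is a zero of $\Delta_A$.

\begin{lemma}\label{lem:dimension}
We have $\dim Z(A)\leq N-3$. If equality holds, then either $\dim R(A)=N-1$, or there is a matrix $A'$, obtained by deleting one line of $A$, such that $\dim Z(A')=N-4$.
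\end{lemma}

\begin{proof}
The proof is by induction on $N$. If $m=1$ or $n=1$, then $Z(A)$ is empty. Let $m,n\geq2$.

By Lemmas~\ref{lem:basic} and~\ref{lem:jacobian}, formula~\eqref{eq:pq} defines a semialgebraic map from $R(A)$ onto $Z^*(A)$. The fiber over $(p,q)$ is the set of vectors in $E(p,q)$ with no zero coordinate, and has dimension at least $2$. Because $\Delta_A$ is not the zero polynomial,
\begin{equation}\label{eq:dim1}
\dim Z^*(A)+2\leq\dim R(A)\leq N-1.
\end{equation}

For a line $e$, let $Z_e$ be the set of $(p,q)\in Z(A)$ such that the coordinate $e$ vanishes on $E(p,q)$. A real vector space is not a finite union of proper subspaces, and so $Z(A)$ is the union of $Z^*(A)$ and the sets $Z_e$. Let $A'$ be obtained by deleting the line $e$. If $(p,q)\in Z_e$, then deletion of the coordinate $e$ embeds $E(p,q)$ in the corresponding space for $A'$. Thus, $Z_e\subseteq Z(A')\times(0,\infty)$, and the induction hypothesis gives
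\begin{equation}\label{eq:dim2}
\dim Z_e\leq\dim Z(A')+1\leq N-3.
\end{equation}
Both statements follow from~\eqref{eq:dim1} and~\eqref{eq:dim2}.
\end{proof}

\section{The signs of the minors}\label{sec:signs}

The next theorem shows that $Z(A)$ is either empty or as large as Lemma~\ref{lem:dimension} allows.

\begin{theorem}\label{thm:dichotomy}
Let $A$ be a positive matrix. If $A$ is coherent, then $Z(A)$ is empty. If $A$ is not coherent, then $\dim Z(A)=N-3$.
\end{theorem}

\begin{proof}
Fix $k$ with $1\leq k\leq\rank A$. Let $G_k$ be the bipartite graph whose vertices are the nonzero rows $I$ and the nonzero columns $J$ of $C_k(A)$, and whose edges are the pairs $(I,J)$ with $\det A_{I,J}\neq0$. Write $p_I=\prod_{i\in I}p_i$ and $q_J=\prod_{j\in J}q_j$. The matrix
\[
C(p,q)=\left(\sqrt{p_Iq_J}\,\det A_{I,J}\right),
\]
indexed by the vertices of $G_k$, is the $k$th compound of $P^{1/2}AQ^{1/2}$ with its zero lines removed.

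Let $\sigma_1\geq\sigma_2\geq\cdots$ be the singular values of $P^{1/2}AQ^{1/2}$, followed by zeros. The nonzero singular values of $C(p,q)$ are the nonzero products of $k$ of these numbers. The largest is $\sigma=\sigma_1\cdots\sigma_k$, and it is simple if and only if $\sigma_k>\sigma_{k+1}$. Let $\Omega$ be the open set of positive $(p,q)$ at which it is simple. At each point of $\Omega$ there is a pair of unit vectors $(\xi,\eta)$, unique up to a common sign, such that
\[
C(p,q)\eta=\sigma\xi\qqand C(p,q)^t\xi=\sigma\eta.
\]
These pairs form a double cover of $\Omega$.

The complement of $\Omega$ in the positive orthant is a closed semialgebraic subset of $W(A)$. By~\eqref{eq:W}, its dimension is at most $\dim Z(A)+1$. By general position, removing a closed semialgebraic set from a convex open set leaves a connected set if the codimension is at least $2$, and a simply connected set if the codimension is at least $3$. It follows from Lemma~\ref{lem:dimension} that $\Omega$ is always connected. If $\dim Z(A)\leq N-4$, then $\Omega$ is simply connected.

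\emph{Step 1. The graph $G_k$ is connected.}
Let $(I,J)$ be an edge. For $t>1$, let $z_{I,J}(t)$ be the point $(p,q)$ with coordinates $t$ on $I$ and on $J$, and $1$ elsewhere. With $\mathbf e_I$ and $\mathbf e_J$ denoting standard basis vectors, we have
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}t^{-k}C(z_{I,J}(t))=(\det A_{I,J})\,\mathbf e_I\mathbf e_J^t.
\end{equation}
In particular, $z_{I,J}(t)\in\Omega$ for large $t$.

The matrix $C(p,q)$ is a direct sum of blocks, one for each component of $G_k$. At a point of $\Omega$, exactly one block has the largest operator norm. This block is locally constant on $\Omega$, and hence constant. By~\eqref{eq:limit}, it contains every edge. Therefore, $G_k$ is connected.

\emph{Step 2. If $A$ is coherent, then $Z(A)$ is empty.}
After changing the signs of rows and columns, the matrix $C=C(p,q)$ is nonnegative. By Step~1, the nonnegative matrix $CC^t$ is irreducible. Its largest eigenvalue is simple by the Perron--Frobenius theorem. Thus, $\sigma_k>\sigma_{k+1}$ for all $(p,q)$ and all $k\leq\rank A$.

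\emph{Step 3. If $\dim Z(A)\leq N-4$, then $A$ is coherent.}
Because $\Omega$ is simply connected, we can choose $(\xi,\eta)$ continuously on $\Omega$. For a row vertex $I$, let $\Omega_I$ be the open set of $(p,q)$ at which row $I$ contributes more than half of the sum of the squares of the coordinates of $C(p,q)$.

At a point of $\Omega_I$, the number $\sigma^2$ is at least the squared length of row $I$, and so exceeds half of the sum of the squares of the singular values. Hence $\Omega_I\subseteq\Omega$. Moreover, $\xi_I\neq0$ on $\Omega_I$. Otherwise, $\sigma^2=\|C(p,q)^t\xi\|^2$ would be at most the sum of the squared lengths of the other rows.

The squared length of row $I'$ is $p_{I'}\rho_{I'}(q)$, where $\rho_{I'}(q)>0$. The set $\Omega_I$ is defined by the inequality
\[
\sum_{I'\neq I}\frac{p_{I'}}{p_I}\,\rho_{I'}(q)<\rho_I(q).
\]
For fixed $q$, the left side is a convex function of $(\log p_1,\ldots,\log p_m)$, and tends to $0$ as the $p_i$ with $i\in I$ tend to infinity. Thus, the projection $(p,q)\mapsto q$ is an open map from $\Omega_I$ onto the positive orthant of $\R^n$ with connected fibers. It follows that $\Omega_I$ is connected, and that $\xi_I$ has a constant sign $\alpha(I)$ on $\Omega_I$.

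In the same way, for each column vertex $J$, the coordinate $\eta_J$ has a constant sign $\beta(J)$ on the set $\Omega^J$ where column $J$ contributes more than half of the sum of squares.

Let $(I,J)$ be an edge, and let $\epsilon$ be the sign of $\det A_{I,J}$. By~\eqref{eq:limit}, for large $t$ the point $z_{I,J}(t)$ lies in $\Omega_I\cap\Omega^J$, and at this point $(\xi,\eta)$ is close to $\pm(\mathbf e_I,\epsilon\,\mathbf e_J)$. Therefore, $\alpha(I)\beta(J)=\epsilon$. We assign arbitrary signs to the zero lines of the compounds. Since $k$ was arbitrary, $A$ is coherent.

The theorem follows from Steps~2 and~3 and Lemma~\ref{lem:dimension}.
\end{proof}

\section{Construction of nonreal scalings}\label{sec:nonreal}

By Lemma~\ref{lem:basic}, every point of $Z^*(A)$ produces nonreal scalings. For the arithmetic application, we need nonreal scalings that survive a perturbation of the margins. This requires control of the fibers of $\mu_A$ that have positive dimension.

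\begin{lemma}\label{lem:isolated}
There is an algebraic set $\Sigma\subseteq\C^N$ of dimension at most $N-2$, invariant under the maps $(x,y)\mapsto(tx,t^{-1}y)$, such that every normalized scaling pair outside $\Sigma$ is an isolated point of its fiber under $\mu_A$.
\end{lemma}

\begin{proof}
Consider the vectors
\[
f=(Ay,\,y)\qqand g=(x,\,-A^tx),
\]
whose coordinates are indexed by the lines of $A$. As $y$ and $x$ vary, they range over subspaces $U$ and $U'$ of $\C^N$ that are orthogonal for the bilinear form $\langle f,g\rangle=\sum_ef_eg_e$. Equations~\eqref{eq:scaling} say that $f_eg_e=\lambda_e$ for all $e$, where $\lambda=(\mbr,-\mbc)$.

Let $F$ be a set of lines, consisting of a set $I$ of rows and a set $J$ of columns, and let $F^c$ be its complement. Define
\[
B_F(x,y)=\sum_{e\in F}f_eg_e
=\sum_{i\in I,\ j\notin J}a_{i,j}x_iy_j-\sum_{i\notin I,\ j\in J}a_{i,j}x_iy_j.
\]
Call $F$ \emph{mixed} if both $F$ and $F^c$ contain a row and a column. If $F$ is mixed, then the bilinear form $B_F$ has rank at least $2$, and so is an irreducible polynomial. Its monomials correspond to the edges of the complete bipartite graph that join $F$ to $F^c$, and these edges determine the partition $\{F,F^c\}$. Hence $B_F$ and $B_G$ are relatively prime if $F$ and $G$ are mixed and $G\notin\{F,F^c\}$.

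Let $\Sigma$ be the union of the sets $\{B_F=B_G=0\}$ for all such $F$ and $G$, and of the subspaces
\[
\{(x,y):B_F(x',y)=0\text{ for all }x'\in\C^m\}
\]
for all mixed $F$. Each of these sets is invariant and has codimension at least $2$.

Suppose that a normalized scaling pair $z\notin\Sigma$ is not isolated in its fiber. Then $z$ lies on an irreducible algebraic curve $\Gamma$ in the fiber. The $f_e$ and $g_e$ are rational functions on the smooth projective model $\widetilde\Gamma$ of $\Gamma$, and $f_eg_e=\lambda_e$ is a nonzero constant. At any point of $\widetilde\Gamma$, with local parameter $s$, there are Laurent expansions
\[
f=\sum_a f^{(a)}s^a\qqand g=\sum_a g^{(a)}s^a
\]
with $f^{(a)}\in U$ and $g^{(a)}\in U'$. If $f_e$ has order $\nu_e$ at this point, then $g_e$ has order $-\nu_e$. The product $f_e^{(a)}g_e^{(-a)}$ is equal to $\lambda_e$ if $a=\nu_e$, and to $0$ otherwise. Thus, for every integer $a$,
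\begin{equation}\label{eq:levels}
\sum_{e:\ \nu_e=a}\lambda_e=\langle f^{(a)},g^{(-a)}\rangle=0.
\end{equation}

The vector $y$ is not constant on $\Gamma$, because it determines $x$. Since $y_n=1$, there is a point of $\widetilde\Gamma$ at which the orders $\nu_e$ are not all equal. By~\eqref{eq:levels}, there is a nonempty proper set of lines $F$ with $\sum_{e\in F}\lambda_e=0$. Every such set is mixed, because the margins are positive, and satisfies $B_F(z)=0$. Since $z\notin\Sigma$, the only such sets are $F$ and $F^c$. We may assume that column $n$ is in $F^c$.

It now follows from~\eqref{eq:levels} that, at every point of $\widetilde\Gamma$, the order $\nu_e$ is constant on $F$ and constant on $F^c$. If $e$ and $e'$ are both in $F$ or both in $F^c$, then $f_e/f_{e'}$ has no zero or pole, and is constant. Let $f_F$ and $f_{F^c}$ be the parts of the vector $f(z)$ supported on $F$ and on $F^c$. Because $y_n=1$, on $\Gamma$ we have
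\[
f=\varphi f_F+f_{F^c}
\]
for some nonconstant function $\varphi$. Subtracting the values of $f$ at two points, we obtain $f_F\in U$. Writing $z=(x,y)$, we conclude that
\[
B_F(x',y)=\langle f_F,(x',-A^tx')\rangle=0
\]
for all $x'$. This contradicts $z\notin\Sigma$.
\end{proof}

\begin{lemma}\label{lem:open}
If $\dim Z(A)=N-3$, then $A$ has a nonreal scaling for all margins in some nonempty open subset of $\mcm$.
\end{lemma}

\begin{proof}
We use induction on $N$. The hypothesis cannot hold if $m=1$ or $n=1$. By Lemma~\ref{lem:dimension}, there are two cases.

Suppose first that $\dim R(A)=N-1$. The real points of $\Sigma$ form a set of dimension at most $N-2$, and so there is a pair $(x,y)\in R(A)\setminus\Sigma$. We may take it to be normalized. By Lemma~\ref{lem:isolated}, it is isolated in its fiber. A holomorphic map between complex manifolds of equal dimension is open on a neighborhood of any point that is isolated in its fiber~\cite[Chapter~3]{grau-remm}. Let $V\subseteq\C^{N-1}$ be an open neighborhood of $(x,y)$ on which $\mu_A$ is open.

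Define $(p,q)$ by~\eqref{eq:pq}. By Lemma~\ref{lem:jacobian}, $\dim E(p,q)\geq2$, and so there is a nonzero $(u,v)\in E(p,q)$ with $v_n=0$. For small $\varepsilon>0$, Lemma~\ref{lem:basic} shows that
\[
\left(x-\varepsilon\sqrt{-1}\,u,\ y+\varepsilon\sqrt{-1}\,v\right)
\]
is a normalized scaling pair. It is not real, and it lies in $V$. Therefore, the open set $\mu_A(V\setminus\R^{N-1})\subseteq H$ meets $\mcm$, and the intersection is the required set.

Suppose next that $\dim Z(A')=N-4$, where $A'$ is obtained by deleting one line. The statement of the lemma is invariant under transposition and under permutation of rows, and so we may assume that this line is row $m$. By the induction hypothesis, $A'$ has a nonreal scaling for all margins in a nonempty open set. The zeros of the nonzero polynomial $\Delta_{A'}(x',y)\,(Ay)_m$ are mapped by $\mu_{A'}$ into a proper algebraic subset of its target, and such a subset contains no open set of margins. Thus, $A'$ has a nonreal normalized scaling pair $(x',y)$, with margins $(\mbr',\mbc)$, such that
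\[
\Delta_{A'}(x',y)\neq0\qqand (Ay)_m\neq0.
\]

Let $x=(x',0)$. Then $\mu_A(x,y)=((\mbr',0),\mbc)$, which is in the closure of $\mcm$. If $(\dot x,\dot y)$ is in the kernel of the derivative of $\mu_A$ at $(x,y)$, then the equation for row $m$ is $\dot x_m(Ay)_m=0$, and so $\dot x_m=0$. The remaining equations are those for the derivative of $\mu_{A'}$, and so $(\dot x,\dot y)=0$. By the inverse function theorem, $\mu_A$ maps a neighborhood of $(x,y)$ that contains no real point onto an open neighborhood of $((\mbr',0),\mbc)$ in $H$. This neighborhood meets $\mcm$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Theorem~\ref{thm:dichotomy} gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:easy} gives (b)$\Rightarrow$(c)$\Rightarrow$(d). If $A$ is not coherent, then $\dim Z(A)=N-3$ by Theorem~\ref{thm:dichotomy}. Lemma~\ref{lem:open} gives the last statement of the theorem, and hence (d)$\Rightarrow$(a).
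\end{proof}

\section{Totally real Sinkhorn limits}\label{sec:arith}

We use Hilbert's irreducibility theorem, together with S.~D. Cohen's estimate for thin sets, in the following form (see Serre~\cite[Chapters~9 and~13]{serr}). Let $\mu:\C^d\to\C^d$ be a polynomial map with rational coefficients whose Jacobian determinant is not identically zero. For all but $O(T^{d-1/2}\log T)$ integral points $\lambda$ with coordinates at most $T$ in absolute value, the fiber $\mu^{-1}(\lambda)$ is a finite set of algebraic points that are all conjugate over $\Q$.

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Let $(\mbr,\mbc)$ be rational margins. By Lemma~\ref{lem:jacobian}, the normalized pair of $S(A;\mbr,\mbc)$ is an isolated solution of a system of polynomial equations over $\Q$, and so is algebraic. Every conjugate of this pair satisfies the same equations. If $A$ is coherent, then every conjugate is real by Theorem~\ref{thm:real}. Thus, (1) implies (2).

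Suppose that $A$ is not coherent. The set of margins for which $A$ has a nonreal scaling is invariant under multiplication by positive numbers. By Theorem~\ref{thm:real}, it contains a nonempty open cone in $\mcm$. For some $\delta>0$ and all large $T$, this cone contains at least $2\delta T^{N-1}$ integral margins with coordinates at most $T$. The total number of such margins is at most $T^{N-1}$.

Identify $H$ with $\C^{N-1}$ by omitting the coordinate $c_n$, and apply Hilbert's theorem to $\mu_A$. For at least $\delta T^{N-1}$ of the margins in the cone, all normalized scaling pairs are conjugate. For these margins, $S(A;\mbr,\mbc)$ is conjugate to a nonreal matrix. This proves the last statement of the theorem, and shows that (2) implies (1).

Finally, let $(\mbr,\mbc)$ be integral margins, and let $S(A;\mbr,\mbc)=(s_{i,j})$. Let $B$ be the square matrix in which row $i$ of $A$ occurs $r_i$ times and column $j$ occurs $c_j$ times. Replacing each occurrence of $a_{i,j}$ in $B$ by $s_{i,j}/(r_ic_j)$ gives a positive doubly stochastic scaling of $B$. By Theorem~\ref{thm:sinkhorn}, this scaling is $S(B)$. Therefore, $S(B)$ and $S(A;\mbr,\mbc)$ generate the same field. Multiplying the margins by a positive integer multiplies the limit by that integer, and so (2) and (3) are equivalent.
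\end{proof}

It follows that a cube root such as the one in $S(A_1)$ can never be needed for a coherent matrix.

\begin{corollary}
Let $A$ be a coherent positive rational matrix, and let $(\mbr,\mbc)$ be rational margins. If a coordinate of $S(A;\mbr,\mbc)$ can be expressed by real radicals, then it can be expressed by real square roots alone.
\end{corollary}

\begin{proof}
If an irreducible polynomial over $\Q$ has only real roots, and one root can be expressed by real radicals, then its Galois group is a $2$-group (see Isaacs~\cite{isaa}). Its splitting field is then a tower of real quadratic extensions.
\end{proof}

Total reality is the only restriction that coherence places on the field generated by the limit.

\begin{theorem}
A number field $K\subseteq\R$ is generated by the coordinates of $S(B)$ for some coherent positive rational square matrix $B$ if and only if $K$ is totally real.
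\end{theorem}

\begin{proof}
The condition is necessary by Theorem~\ref{thm:arith}. Let $K$ be totally real of degree $n$. We may assume that $n\geq2$. The $n$ embeddings of $K$ map it onto a dense subset of $\R^n$, and so there is a positive $\theta\in K$ whose images under the other $n-1$ embeddings are negative. Then $K=\Q(\theta)$. Let $h$ be the monic minimal polynomial of $\theta$, and let $\theta_1<\cdots<\theta_{n-1}$ be its other roots. Choose rational numbers $t_j$ such that
\[
-t_1<\theta_1<-t_2<\cdots<\theta_{n-1}<-t_n<0<\theta.
\]
Because the zeros and poles interlace, we have
\[
\frac{h(z)}{\prod_{j=1}^n(z+t_j)}=1-\sum_{j=1}^n\frac{c_jt_j}{z+t_j}
\]
with positive rational numbers $c_j$. Since $h(0)<0$, the number $r_1=\sum c_j-1$ is positive. Let $r_2=1$, and let $A$ be the $2\times n$ matrix whose $j$th column is $(1,t_j)^t$. The matrix whose $j$th column is
\[
\frac{c_j}{\theta+t_j}\bmat\theta\\t_j\emat
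\]
has column sums $c_j$, and its second row sum is $1$ because $h(\theta)=0$. This matrix is $S(A;\mbr,\mbc)$, and its coordinates generate $K$. Clearing the denominators of the margins, and repeating rows and columns as in the proof of Theorem~\ref{thm:arith}, we obtain the required matrix $B$. It has rank $2$, and so is coherent.
\end{proof}

\section{Matrices with no vanishing minor}\label{sec:generic}

Let $K$ and $L$ be sets of rows and columns of $A$ with $|K|=|L|\geq0$ and $\det A_{K,L}\neq0$. Let $I=\{i,i'\}$ be two further rows, and let $J=\{j,j'\}$ be two further columns. The matrix
\[
A_{I,J}-A_{I,L}A_{K,L}^{-1}A_{K,J}
\]
is a \emph{$2\times2$ Schur complement} of $A$.

\begin{theorem}\label{thm:generic}
Let $A$ be a positive $m\times n$ matrix with no vanishing minor. Then $A$ is coherent if and only if $\sqrt{bc/ad}$ is real for every $2\times2$ Schur complement $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ of $A$. In this case, for all margins, $A$ has exactly $\binom{m+n-2}{m-1}$ scalings. They are real, and no two have the same pattern of signs.
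\end{theorem}

\begin{proof}
The $(i,j)$ coordinate of the Schur complement is $\det A_{K\cup\{i\},L\cup\{j\}}/\det A_{K,L}$, multiplied by a sign that depends on $i$ and a sign that depends on $j$. Call two sets of the same size \emph{adjacent} if they differ by the exchange of one element. The condition in the theorem says that
\[
\det A_{I_1,J_1}\det A_{I_1,J_2}\det A_{I_2,J_1}\det A_{I_2,J_2}>0
\]
whenever $I_1,I_2$ are adjacent and $J_1,J_2$ are adjacent. This holds if $A$ is coherent. Conversely, any two sets of the same size are joined by a chain of adjacent sets. The condition therefore implies that the sign of $\det A_{I_1,J}\det A_{I_2,J}$ is independent of $J$, first for adjacent $I_1,I_2$ and then for all $I_1,I_2$. Thus, any two rows of a compound have equal or opposite sign patterns, and $A$ is coherent.

Let $A$ be coherent, and fix margins $(\mbr,\mbc)$. In the projective space of $m\times n$ matrices, the nonzero matrices $\diag(x)A\diag(y)$ form a Segre variety of dimension $N-2$ and degree $\binom{m+n-2}{m-1}$. The matrices whose vector of line sums is a multiple of $(\mbr,\mbc)$ form a linear subspace of codimension $N-2$.

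Because no minor vanishes, a nonzero vector $(Ay,y)$ has at most $n-1$ zero coordinates, and a nonzero vector $(x,A^tx)$ has at most $m-1$. Hence every point of the Segre variety has a nonzero line sum. It follows that the points at which the subspace meets the Segre variety correspond exactly to the scalings with margins $(\mbr,\mbc)$. By Theorem~\ref{thm:real}, these are real and have distinct sign patterns. Since $Z(A)$ is empty, Lemma~\ref{lem:jacobian} shows that the intersection is transverse at each of them. The count follows from B\'ezout's theorem.
\end{proof}

For example, the matrix $A_2$ has exactly ten scalings for all margins, and all ten are real. The matrix $A_1$ shows that the test by $2\times2$ Schur complements is insufficient when minors vanish. It is not coherent, although $abcd\geq0$ for each of its $2\times2$ Schur complements.

Total positivity can be recognized in polynomial time, by examining the minors with consecutive rows and columns. The next theorem shows that there is no such test for the conditions of Theorem~\ref{thm:arith}, unless $\mathrm{P}=\mathrm{NP}$. The encoding of subset sums by Vandermonde determinants is a known device (see Khachiyan~\cite{khac}).

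\begin{theorem}
It is coNP-hard to decide whether a positive rational matrix is coherent, even for matrices with no vanishing minor.
\end{theorem}

\begin{proof}
Given positive integers $a_1<\cdots<a_m$, an integer $T$, and an integer $k$ with $2\leq k<m$, it is NP-hard to decide whether $\sigma_I=\sum_{i\in I}a_i$ equals $T$ for some set $I$ of size $k$. Indeed, exact cover by $3$-sets~\cite{gare-john} reduces to this problem when the sets are written as integers in base $m+1$.

For $J\subseteq\{1,\ldots,k+1\}$ with $|J|=k$, let $s_J=\sum_{j\in J}j$. These sums are $s_0,s_0+1,\ldots,s_0+k$, where $s_0=k(k+1)/2$. Consider the Vandermonde matrices $U=(a_i^{\ell})$ and $V=(j^{\ell})$, where $1\leq i\leq m$, $1\leq j\leq k+1$, and $0\leq\ell\leq k$. Let $A=UDV^t$, where $D$ is the block diagonal matrix
\[
D=\diag\left(1,\varepsilon,\ldots,\varepsilon^{k-2}\right)\oplus
\varepsilon^{k-1}\bmat -2kT-2s_0-1&2\\2k&0\emat.
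\]
Let $u_I>0$ and $v_J>0$ be the Vandermonde determinants of $(a_i)_{i\in I}$ and $(j)_{j\in J}$. By the Cauchy--Binet formula, if $|I|=|J|=h<k$, then
\[
\det A_{I,J}=\varepsilon^{h(h-1)/2}\left(u_Iv_J+O(\varepsilon)\right).
\]
If $|I|=|J|=k$, then the minors of $U$ and $V$ with exponents $0,\ldots,k-2,k$ are $u_I\sigma_I$ and $v_Js_J$, and so
\[
\det A_{I,J}=\varepsilon^{k(k-1)/2}
\Bigl(u_Iv_J\bigl(2k(\sigma_I-T)+2(s_J-s_0)-1\bigr)+O(\varepsilon)\Bigr).
\]

The coordinates of $A$ are polynomials in $\varepsilon$ with integer coefficients. Let $M$ be the largest sum of the absolute values of the coefficients of one coordinate, and let $1/\varepsilon=2(k+1)!\,M^{k+1}$. Then $A$ can be computed in polynomial time, and each minor has the sign of its term of lowest degree.

The compounds $C_h(A)$ with $h<k$ are positive. In particular, $A$ is positive. The compound $C_{k+1}(A)$ is a single column with no zero coordinate. Because $2(s_J-s_0)-1$ is odd and has absolute value less than $2k$, the compound $C_k(A)$ has no zero coordinate. Its row $I$ has constant sign if $\sigma_I\neq T$, and has both signs if $\sigma_I=T$. The sums $\sigma_I$ are not all equal, and so some row has constant sign. Therefore, $A$ is coherent if and only if $\sigma_I\neq T$ for all $I$.
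\end{proof}

\section{Open problems}

\begin{problem}
Theorem~\ref{thm:real} concerns all margins at once. Describe the positive $n\times n$ matrices for which every scaling with row and column sums equal to $1$ is real.
\end{problem}

\begin{problem}
A matrix is coherent if and only if the product of the minors along every cycle of every graph $G_k$ is positive. If no minor vanishes, then cycles of length $4$ suffice. The matrix $A_1$ requires a cycle of length $6$. Do cycles of lengths $4$ and $6$ suffice for all positive matrices?
\end{problem}

\begin{problem}
Is every coherent positive matrix a limit of coherent matrices with no vanishing minor?
\end{problem}

\begin{problem}
Extend Theorem~\ref{thm:arith} to nonnegative matrices. The criterion must change. The $4\times3$ matrix obtained by adjoining a row of $1$s to the identity matrix is not coherent, but the coordinates of its scalings are integral linear combinations of the margins.
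\end{problem}

\end{document}
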